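# Near-minimax estimators and confidence sandwiches for the autocovariance of a random field observed at arbitrary sites

Claude

*Autonomous unpublished manuscript*

**Summary.** A stationary random field on $\mathbb R^d$ is observed once, at an arbitrary set of $n$ sites. We assume known bounds on a moment of order $p>2$, on a Hölder seminorm of order $r$ of the autocovariance, and on one maximal correlation coefficient. For every design, and every integral of the autocovariance against a signed measure on a fixed ball of lags, we determine the minimax error up to a constant that depends on neither. We obtain a finite-sample confidence sandwich, centred on a genuine autocovariance, whose width at each lag is within a logarithmic factor of the minimax width for the given design. Over weakly stationary fields, some quadratic form always attains the minimax mean absolute error up to a constant. When $p=4$, the error at the worst lag is determined by a simple count. This gives necessary and sufficient conditions on the design for uniform consistency and for the root-volume rate. It also shows that the best designs have error of order $n^{-2r/(4r+d)}$, which suitable random designs attain and cubic lattices do not.

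*Mathematics Subject Classification:* 62G05, 62G15, 62M30, 62C20

## 1 Introduction

A confidence sandwich for an autocovariance $\rho$ is a pair of surfaces, computed from the data, that enclose $\rho$ over a region of lags with prescribed probability. Hall and Patil (1994) posed the problem of constructing one from scattered observations of a non-Gaussian field, and supplied one ingredient, an estimator that is itself an autocovariance. For sites drawn densely and at random from a region of diameter $\lambda$, they showed that the underlying kernel estimator has $L^2$ error of order $\lambda^{-d/2}$ on bounded sets of lags. We call this the root-volume rate.

Their paper leaves the role of the design unsettled. They point out that sites are seldom under the statistician's control. They report, in their Remark 3.1, that they found no economical argument covering both lattices and random sites. Their case against infill and increasing-domain designs is informal. Behind these remarks lies one question: given the sites that were actually used, how narrow can a valid sandwich be?

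We answer this question, up to a logarithmic factor, for every finite design. Our assumptions are quantitative forms of three of theirs: bounds on a moment, on the smoothness of $\rho$, and on a maximal correlation coefficient at a single distance. The field need not be related to a Gaussian one, and no rate of mixing is required. Under these assumptions, and for lags in a fixed ball, we prove the following.

(i) The minimax error for $\rho(t)$, or for any integral of $\rho$, is equivalent to a modulus that involves only the laws of the field in bounded windows. The constants do not depend on the number or positions of the sites.

(ii) There is a sandwich, valid in finite samples, whose width at every lag is within a factor of order $(\log n)^{3/2}$ of the minimax width. For finitely dependent fields the factor is $(\log n)^{1/2}$.

(iii) Over weakly stationary fields, no estimator improves by more than a constant factor on the worst-case mean absolute error of the best sum $\sum w_{ik}X(t_i)X(t_k)$.

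(iv) When the moment bound is of order four, the error at the worst lag is determined by counting the windows in which each lag is nearly observed. The number of pairs within a window is immaterial.

The obstacle to results such as (i) is that mixing fields do not form a convex class, so the usual duality between estimators and two-point lower bounds does not apply to them. We therefore drop the mixing condition and apply duality to sums of local statistics. The least favourable laws so obtained may be non-ergodic. We then turn them into finitely dependent fields by a Poisson superposition, at a cost that is independent of the design. For (iii) a further construction converts information about second moments into closeness of whole distributions.

Our results have limits. The bounds defining the model must be known, the sandwich is conservative, and we obtain orders of magnitude rather than limit laws. The optimal weights solve an infinite-dimensional convex program whose computational cost we do not study. We make no optimality claim for integrated squared error.

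Section 2 defines the model and the estimators. The theorems are stated in Sect. 3 and proved in Sect. 4.

Nonparametric second-order inference from irregular data has mostly been studied asymptotically, under a model for the sites; see Masry (1983), Hall et al. (1994) and Subba Rao (2018). The same is true of spatial resampling (Lahiri and Zhu 2006; Kurisu et al. 2024). Recent estimators include those of Wang and Ghosh (2026), under isotropy, and Fioravanti and Jentsch (2026), on lattices. The influence of the design is examined by Bachoc (2014) for parametric Gaussian models, and by Srivastava and Sengupta (2010) for sampling times with a minimum spacing. Optimality within the class of quadratic estimators goes back to Rao (1971).

The closest antecedents of our method concern convex models with independent observations: Donoho and Liu (1991), Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our duality step follows the idea of the last two papers. Result (iii) is an analogue, for covariances, of Donoho's theorem on affine estimators, which underlies the fixed-design regression intervals of Armstrong and Kolesár (2018). We know of no earlier matching bounds for autocovariance estimation that hold for all designs.

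## 2 Estimators and their basic properties

Let $S=\{t_1,\dots,t_n\}\subset\mathbb R^d$ be any nonempty finite set. We observe on $S$ a real field $X$ with unknown constant mean $\mu$ and autocovariance $\rho$. Put $\mathscr B=\{t:|t|\le 1/4\}$. The quantity to be estimated is
$$T(\rho)=\int\rho\,d\nu ,$$
where $\nu$ is a finite signed measure on $\mathscr B$. Examples are $\rho(t)$, the semivariogram $\rho(0)-\rho(t)$, and the variance of a local linear prediction error.

Fix $r>0$, $p>2$ and $0\le\kappa<1$. With $m$ the largest integer strictly less than $r$, write
$$|f|_r=\max_{|k|=m}\ \sup_{x\ne y}\frac{|\partial^kf(x)-\partial^kf(y)|}{|x-y|^{r-m}} .$$
Let $\chi(s)$ be the supremum of $|\mathrm{corr}(Y_1,Y_2)|$ over square-integrable functions $Y_1,Y_2$ of the field on two sets at distance at least $s$. We assume that
$$\sup_xE|X(x)|^p\le1,\qquad |\rho|_r\le1, \tag{2.1}$$
$$\chi(1)\le\kappa. \tag{2.2}$$
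Hall and Patil assume that $\chi(s)\to0$. In that case a sufficiently large unit of length gives (2.2) and brings any bounded set of lags inside $\mathscr B$. Finite bounds in (2.1) are then reduced to 1 by rescaling $X$.

We treat two cases together. In the *strict case*, "stationary" means strictly stationary. In the *weak case* it means second-order stationary. In either case we use two classes of laws.

- The statistical model $\mathscr P$ consists of the laws of stationary fields satisfying (2.1) and (2.2).
- The auxiliary class $\mathscr Q$ consists of the laws of stationary fields that satisfy (2.1) and are invariant under $X\mapsto-X$. No mixing is required.

The class $\mathscr Q$ is convex, and the autocovariance $\rho_P$ is an affine function of $P\in\mathscr Q$. If $X$ has law in $\mathscr P$, then $X$ multiplied by an independent random sign has law in $\mathscr Q$, with autocovariance $\rho+\mu^2$.

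For $j\in\mathbb Z^d$ define the *window* $S_j=S\cap(j+[-1,1]^d)$, and let $X_j$ be the vector of observations in $S_j$. Let $N_0\le3^dn$ be the number of nonempty windows. Sums of statistics run over these windows only. Let $\mathscr F_j$ be the following vector space of even functions on $\mathbb R^{S_j}$:

- in the strict case, all bounded continuous even functions;
- in the weak case, all sums of a constant and a quadratic form.

For $a>0$ let $\psi_a$ be Huber's function, equal to $y^2/(4a)$ for $|y|\le2a$ and to $|y|-a$ otherwise. For $g=(g_j)$ with $g_j\in\mathscr F_j$, put $B(g,P)=T(\rho_P)-\sum_jE_Pg_j(X_j)$ and
$$J_a(g)=\sup_{P_0,P_1,P\in\mathscr Q}\Big[B(g,P_1)-B(g,P_0)+\sum_jE_P\,\psi_a\{g_j(X_j)\}\Big]. \tag{2.3}$$
This is a convex function of $g$ that does not involve the data. We shall choose $g$ to make it nearly minimal.

Write $\langle y\rangle_b$ for the point of $[-b,b]$ nearest to $y$. Choose a site $x_j$ in each nonempty window, and set
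$$\bar X=N_0^{-1}\sum_j X(x_j),\qquad \tilde\mu=N_0^{-1}\sum_j\langle X(x_j)\rangle_b .$$
Our estimators are
$$\check T=\sum_j\{g_j(X_j)-g_j(0)\}-\nu(\mathscr B)\bar X^2,$$
$$\tilde T=\sum_j\{\langle g_j(X_j)\rangle_{2a}-g_j(0)\}-\nu(\mathscr B)\langle\tilde\mu\rangle_1^2 .$$
In the weak case $\check T$ is a quadratic form in the observations.

The number $J=J_a(g)$ controls both bias and variance. To see this, take one of $P_0,P_1$ in (2.3) to be the law of the zero field, and then take $P_0=P_1$. Note also that $|y-\langle y\rangle_{2a}|\le\psi_a(y)$ and $\langle y\rangle_{2a}^2\le4a\psi_a(y)$. Since the $g_j$ are even, we find that for every law in $\mathscr P$,
$$\Big|\sum_j\{Eg_j-g_j(0)\}-T(\rho)-\nu(\mathscr B)\mu^2\Big|\le J, \tag{2.4}$$
$$\sum_jE|g_j-\langle g_j\rangle_{2a}|\le J,\qquad\sum_jE\langle g_j\rangle_{2a}^2\le4aJ. \tag{2.5}$$

## 3 Minimax errors for arbitrary designs

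### 3.1 Summary

Subsection 3.2 determines the minimax error for a single functional, and subsection 3.3 gives the sandwich. In subsection 3.4 we take $p=4$ and express the error in geometric terms. Subsection 3.5 draws the consequences for sequences of designs.

Throughout, $c$ and $C$ are positive constants depending only on $d,r,p,\kappa$. The symbol $\asymp$ means that the ratio of the two sides lies between such constants. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Put $\beta=3/2$ if $\kappa>0$, and $\beta=1/2$ if $\kappa=0$.

### 3.2 Errors of $\check T$ and $\tilde T$

A *comparison* consists of two autocovariances $\rho_0,\rho_1$ and, for each $j\in\mathbb Z^d$, two laws $P_{0j},P_{1j}\in\mathscr Q$ with these autocovariances, such that
$$\sum_jH_j^2\le1.$$
Here $H_j^2=\int(p_{1j}^{1/2}-p_{0j}^{1/2})^2$ is the squared Hellinger distance between the laws of $X_j$ under $P_{0j}$ and $P_{1j}$, and $H_j=0$ for an empty window. In the strict case we further require that $P_{0j}$ and $P_{1j}$ do not depend on $j$. Define
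$$\omega=\sup\{T(\rho_1)-T(\rho_0)\},$$
the supremum being over all comparisons. When $T(\rho)=\rho(t)$ we write $\omega(t)$.

We exclude the trivial situation where $T$ vanishes on $\mathscr Q$. Then $\omega>0$, as is seen by comparing the zero field with a mixture that gives small weight to another law. Given $q\ge2$, we take
$$a=q^{-\beta}\omega,\qquad b=q^{-\beta}N_0^{1/2},\qquad\text{and any } g \text{ with } J_a(g)\le\inf J_a+\omega. \tag{3.1}$$

**Theorem 3.1** *In both cases, the following hold for every design $S$ and every $\nu$.*

(i) *Every estimator $\hat T$ satisfies $\sup_{\mathscr P}E|\hat T-T(\rho)|\ge c\,\omega$. Every confidence interval with coverage at least $3/4$ throughout $\mathscr P$ has maximal expected length at least $c\,\omega$. Both bounds remain true if $\mathscr P$ is restricted to fields with $\mu=0$ and $\chi(1)=0$.*

(ii) *With the choices* (3.1), $\ \sup_{\mathscr P}\|\tilde T-T(\rho)\|_q\le Cq^\beta\omega$.

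(iii) *With the choices* (3.1) *and $q=2$, $\ \sup_{\mathscr P}E|\check T-T(\rho)|\le C\omega$. In the weak case, therefore, a quadratic form attains the minimax mean absolute error up to a constant.*

*Remark 3.1* The minimax mean absolute error and the minimax root mean squared error are both of order $\omega$. Thus, whatever the design, the dependence allowed by (2.2) costs only a constant factor over dependence of range one.

*Remark 3.2* In the strict case the functions $g_j$ need not be quadratic, and we do not know whether quadratic forms always suffice. When $p=4$, Theorem 3.4 shows that they suffice at the worst lag, and at every lag if $r\le1$.

### 3.3 The confidence sandwich

**Theorem 3.2** (i) *In both cases, for every design and every $0<\alpha\le1/4$, there is an estimator $\hat\rho$ that is itself an autocovariance on $\mathbb R^d$ and satisfies*
$$\inf_{\mathscr P}P\Big[\,|\hat\rho(t)-\rho(t)|\le C\{\log(n/\alpha)\}^\beta\,\omega(t)\ \text{ for all }t\in\mathscr B\Big]\ge1-\alpha .$$

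(ii) *Let $p\ge4$. There are designs, with $n$ arbitrarily large, that have the following property. If a sandwich with any centre and half-width $A\,\omega(t)$ has coverage at least $3/4$ throughout $\mathscr P$, then $A\ge c(\log n)^{1/2}$.*

By Theorem 3.1(i), no valid sandwich has maximal expected width below $c\,\omega(t)$ at any lag. The sandwich in (i) is therefore nearly minimax at all lags of $\mathscr B$ at once, however unevenly the design covers them. Part (ii) shows that the power of $\log n$ is the right one when $\kappa=0$ and $p\ge4$. We do not claim that the power $3/2$ is sharp.

### 3.4 The modulus when $p=4$

With four moments, the probability laws can be eliminated from the definition of $\omega$ in the weak case. For kernels on $\mathbb R^d\times\mathbb R^d$, write $D\preceq D'$ if $D'-D$ is nonnegative definite. We identify $\rho$ with the kernel $\rho(x-y)$.

**Theorem 3.3** *Let $p=4$. In the weak case, $\omega\asymp\sup\{T(\rho_1)-T(\rho_0)\}$, where the supremum is over autocovariances with $\rho_i(0)\le1$ and $|\rho_i|_r\le1$ for which there are kernels $D_{0j},D_{1j}$ satisfying*
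$$0\preceq D_{ij}\preceq\rho_i,\qquad D_{1j}-D_{0j}=\rho_1-\rho_0\ \text{ on }S_j\times S_j,\qquad\sum_j\sup_{i,x}D_{ij}(x,x)^2\le1 .$$

For the values of $\rho$ there is a simpler description. Let $N(t,h)$ be the number of windows that contain sites $x,y$, not necessarily distinct, with $|x-y-t|\le h$. Define
$$h_*(t)=\inf\{0<h\le1:\ h^{2r}N(t,h)\ge1\},\qquad\bar h=\sup_{t\in\mathscr B}h_*(t),$$
where the infimum of the empty set is taken to be 1.

**Theorem 3.4** *Let $p=4$. In both cases, for every design and every $t\in\mathscr B$,*
$$c\,h_*(t)^r\le\omega(t)\le C\,h_*(t)^{\min(r,1)} .$$
*Moreover, for every $r>0$,*
$$\sup_{t\in\mathscr B}\omega(t)\asymp\bar h^{\,r}.$$

*Remark 3.3* When $r\le1$ an estimator with mean absolute error of the optimal order is explicit. Take $h$ slightly greater than $h_*(t)$, select one qualifying pair from each of the $N(t,h)$ windows, average the products, and subtract $\bar X^2$. By (4.2) below, the mean absolute error is at most $h^r+CN(t,h)^{-1/2}$. (If $h_*(t)=1$, the estimator 0 will do.) A kernel estimator instead weights each window by its number of qualifying pairs, so that one crowded window may receive most of the weight.

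### 3.5 Sequences of designs

Write
$$R(S)=\sup_{t\in\mathscr B}\ \inf_{\hat T}\ \sup_{\mathscr P}\|\hat T-\rho(t)\|_2$$
for the minimax error at the worst lag.

**Theorem 3.5** *Let $p=4$. The following hold in both cases.*

(i) *Let $t\in\mathscr B$. Along a sequence of designs, the minimax mean squared error for $\rho(t)$ tends to zero if and only if $N(t,h)\to\infty$ for every $h>0$.*

(ii) *Let $S\subset[0,\lambda]^d$ with $\lambda\to\infty$. Then $R(S)=O(\lambda^{-d/2})$ if and only if, for some $A>0$ and all large $\lambda$,*
$$\min_{t\in\mathscr B}N\big(t,A\lambda^{-d/(2r)}\big)\ge\lambda^d/A .$$

(iii) *Let $S$ consist of $n$ independent uniform points of $[0,\lambda]^d$, where $\lambda\to\infty$ and $n^2\lambda^{-d}\to\infty$. Then the ratio of $R(S)$ to*
$$\lambda^{-d/2}+(\lambda^d/n^2)^{r/(2r+d)}$$
*is bounded away from zero and infinity in probability.*

(iv) *Every design with $n$ sites has $R(S)\ge c\,n^{-2r/(4r+d)}$. This order is attained in* (iii) *with $\lambda^d=n^{4r/(4r+d)}$. Every cubic lattice $\delta\{1,\dots,k\}^d$ with $k^d=n$ has $R(S)\ge c\,n^{-r/(2r+d)}$, whatever the spacing $\delta$.*

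*Remark 3.4* Part (i) confirms, for our model, Hall and Patil's objection to infill designs. A minimum spacing between sites prevents consistency at shorter nonzero lags, but need not do so at longer ones.

*Remark 3.5* By (iii), random sites give the root-volume rate exactly when $n$ is at least of order $\lambda^{d+d^2/(4r)}$. Apart from a factor $n^\varepsilon$, this is the density that Hall and Patil require. Our necessity statement concerns pointwise error under four moments, whereas their theorem concerns integrated error under eight.

*Remark 3.6* Part (iv) shows that, for a fixed number of sites, cubic lattices are worse than random designs by a power of $n$. The reason is that $k$ irregular sites can produce of order $k^2$ distinct lags. The same fact is exploited by sparse rulers in Toeplitz covariance estimation (Eldar et al. 2020).

## 4 Proofs

### Proof of Theorem 3.1

**Step (a).** *Preliminaries.* Suppose that $|f|_r\le2$, that $D$ is a ball of radius at least $1/4$, and that $0<u\le1$. Then, for $|k|<r$,
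$$\sup_D|\partial^kf|\le Cu^{-|k|}\Big(\sup_D|f|+u^r\Big). \tag{4.1}$$
Indeed, each point of $D$ lies in a ball of radius $u/4$ contained in $D$. On that ball $f$ is within $Cu^r$ of its Taylor polynomial at the point, and all norms on polynomials of fixed degree are equivalent. In particular, autocovariances with $\rho(0)\le1$ and $|\rho|_r\le1$ have uniformly bounded derivatives of all orders less than $r$, and satisfy $|\rho(s)-\rho(t)|\le C|s-t|^{\min(r,1)}$.

Give $\mathscr Q$ the topology of weak convergence of finite-dimensional distributions. Because $p>2$, the map $P\mapsto E_Pf$ is continuous whenever $f$ is a continuous function of finitely many coordinates with at most quadratic growth. By the Arzelà–Ascoli theorem, the condition $|\rho|_r\le1$ is closed and $P\mapsto T(\rho_P)$ is continuous. The other conditions defining $\mathscr Q$ are also closed. The theorems of Prokhorov, Tychonoff and Kolmogorov now show that $\mathscr Q$ is compact.

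**Step (b).** *A moment inequality.* Let $X$ satisfy (2.2), and let $Z_j\in L^q$ be a centred function of $X_j$. We claim that, for $q\ge2$,
$$\Big\|\sum Z_j\Big\|_q\le Cq^\beta\Big\|\Big(\sum Z_j^2\Big)^{1/2}\Big\|_q . \tag{4.2}$$
If in addition $|Z_j|\le L$ and $v=\sum EZ_j^2$, we claim that
$$\Big\|\sum Z_j\Big\|_q\le C\big(q^\beta v^{1/2}+q^{2\beta}L\big). \tag{4.3}$$
The method of random signs used here is that of Bradley (1992) and Bryc and Smoleński (1993). We give the proof because the dependence on $q$ matters.

It suffices to prove (4.2) for indices in one residue class modulo $3\mathbb Z^d$. The corresponding windows are at mutual distance at least 1. Split them into two sets, with sums $U$ and $V$. Let $E'$ and $E''$ denote conditional expectation given the observations in the respective sets, and put $M=E'E''$.

The operator $M^k-E$ has norm at most $\kappa^k$ on $L^2$ and at most 2 on $L^\infty$. By the Riesz–Thorin theorem its norm on $L^q$ is at most $2\kappa^{2k/q}$. Since $E'U=U$ and $E''V=V$,
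$$(I-M)U=E'(I-E'')(U-V).$$
Summing the Neumann series on centred variables gives
$$\|U\|_q\le4(1-\kappa^{2/q})^{-1}\|U-V\|_q .$$
Now $1-\kappa^{2/q}\ge2(1-\kappa)/q$, and $1-\kappa^{2/q}=1$ if $\kappa=0$. Hence $\|U+V\|_q\le Cq^{\beta-1/2}\|U-V\|_q$. Average the $q$th power of this inequality over all splittings and apply Khintchine's inequality. This proves (4.2).

For (4.3), put $G=\|\sum Z_j^2+v\|_q$. We have $\sum(Z_j^2-EZ_j^2)^2\le L^2(\sum Z_j^2+v)$. Applying (4.2) to the variables $Z_j^2-EZ_j^2$ therefore gives
$$G\le2v+Cq^\beta LG^{1/2}.$$
Thus $G^{1/2}\le C(v^{1/2}+q^\beta L)$. The last norm in (4.2) is at most $G^{1/2}$, so (4.3) follows.

**Step (c).** *Proof of* (i). Choose smooth even functions $\phi_1,\phi_2$ as follows. The function $\phi_1$ is supported in $|x|<1/8$ and has integral $1/4$. The function $\phi_2$ is supported in $|x|<1/2$ and equals 1 on $|x|\le3/8$. Put $\phi_\pm=\phi_1\pm\phi_2$ and $k_\pm=\phi_\pm*\phi_\pm$. Then
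$$k_+-k_-=4\,\phi_1*\phi_2=1\quad\text{on }\mathscr B. \tag{4.4}$$

Take any comparison. Let $\Pi_+$ and $\Pi_-$ be independent Poisson processes on $\mathbb R^d$, each of intensity $1/32$. For $z\in\mathbb R^d$ define $j(z)$ by $z\in j(z)+[-\frac12,\frac12)^d$. Under hypothesis $i\in\{0,1\}$, attach to the points independent fields $\xi_z$. The law of $\xi_z$ is $P_{i,j(z)}$ if $z\in\Pi_+$, and $P_{1-i,j(z)}$ if $z\in\Pi_-$. Set
$$X^{(i)}(x)=\gamma\sum_{z\in\Pi_+}\phi_+(x-z)\xi_z(x)+\gamma\sum_{z\in\Pi_-}\phi_-(x-z)\xi_z(x).$$

This field has mean zero. By Campbell's formula its autocovariance is
$$\frac{\gamma^2}{32}(k_+\rho_i+k_-\rho_{1-i}).$$
In the strict case the laws of the marks are stationary and do not depend on $j$, so the field is strictly stationary. Sets at distance at least 1 involve Poisson points from disjoint regions, so $\chi(1)=0$.

The number of nonzero terms at $x$ is dominated by a Poisson variable of bounded mean. Minkowski's inequality, applied conditionally on the points, therefore gives $E|X^{(i)}(x)|^p\le C\gamma^p$. By Step (a), $|k_\pm\rho_i|_r\le C$. Hence both fields have laws in $\mathscr P$ if $\gamma$ is a small enough constant. By (4.4), their values $T^{(0)},T^{(1)}$ of the functional satisfy
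$$T^{(1)}-T^{(0)}=\frac{\gamma^2}{32}\{T(\rho_1)-T(\rho_0)\}.$$

A point $z$ influences the data only through the restriction of $\xi_z$ to $S_{j(z)}$. The data are the same function of the points and these restrictions under both hypotheses. The Hellinger affinity of the two laws of the data is therefore at least
$$E\prod_{z\in\Pi_+\cup\Pi_-}\big(1-\tfrac12H_{j(z)}^2\big)=\exp\Big(-\tfrac1{32}\sum_jH_j^2\Big)\ge e^{-1/32}.$$
Their total variation distance is thus at most $(1-e^{-1/16})^{1/2}\le1/4$.

It follows that the two mean absolute errors of any estimator sum to at least $\frac34|T^{(1)}-T^{(0)}|$. Also, under hypothesis 0, an interval with coverage $3/4$ contains both $T^{(0)}$ and $T^{(1)}$ with probability at least $1/4$. Taking the supremum over comparisons proves (i).

**Step (d).** *From moment identities to comparisons.* Let $P_0,P_1,P\in\mathscr Q$ have autocovariances $\rho_0,\rho_1,\rho$. Suppose there are even functions $\eta_j$ of $X_j$, with $|\eta_j|\le1$, such that
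$$E_{P_1}f-E_{P_0}f=E_P(\eta_jf)\qquad\text{for all }f\in\mathscr F_j. \tag{4.5}$$
Take $\eta_j=0$ for empty windows, and put $\sigma^2=\sum E_P\eta_j^2$. We shall show that
$$T(\rho_1)-T(\rho_0)\le C\omega\max(1,\sigma). \tag{4.6}$$
If $\sigma>1$, we may replace $P_1$ by $P_0+(P_1-P_0)/\sigma$ and $\eta_j$ by $\eta_j/\sigma$. So assume that $\sigma\le1$.

In the strict case, (4.5) and symmetry show that $P_1-P_0=\eta_jP$ as measures on $\mathbb R^{S_j}$. Put $Q_i=\frac12(P+P_i)$, and let $q_0,q_1$ be their densities on this window. Then
$$H_j^2\le\int\frac{(q_1-q_0)^2}{q_1+q_0}\le\tfrac14E_P\eta_j^2 .$$
So $Q_0,Q_1$ form a comparison, and $T(\rho_1)-T(\rho_0)\le2\omega$.

In the weak case, define
$$G_j(x,y)=E_P\{\eta_jX(x)X(y)\},\qquad x,y\in\mathbb R^d.$$
By (4.5), $E_P\eta_j=0$ and $G_j=\rho_1-\rho_0$ on $S_j\times S_j$. The symmetric law $(1+\eta_j)P$ has covariance kernel $\rho+G_j$, which need not be stationary. We repair this with a Gaussian component, in a way that cannot be seen on $S_j$.

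The kernel $\rho-G_j$ is nonnegative definite, since it is the covariance kernel of $(1-\eta_j)P$. Writing $\mathcal N(\cdot)$ for a centred Gaussian law, we may therefore put
$$Q_{0j}=\tfrac12P+\tfrac12\mathcal N(\rho+\rho_0),\qquad Q_{1j}=\tfrac12(1+\eta_j)P+\tfrac12\mathcal N(\rho-G_j+\rho_1).$$
The law $Q_{ij}$ is symmetric, and its $p$th moments are at most $C$. Its covariance is $\rho+\frac12\rho_i$, which is stationary and does not depend on $j$.

The two Gaussian components have the same law on $S_j$. By convexity of the squared Hellinger distance,
$$H_j^2\le\tfrac12E_P\{(1+\eta_j)^{1/2}-1\}^2\le\tfrac12E_P\eta_j^2 .$$
After all these fields are multiplied by one small constant, their laws lie in $\mathscr Q$ and form a comparison. This proves (4.6).

**Step (e).** *Duality.* We show that
$$\inf_gJ_a(g)\le C(\omega+\omega^2/a). \tag{4.7}$$
We use the following form of the minimax theorem of Fan (1953). Let a real function be convex in one variable, ranging over a convex set, and concave and continuous in the other, ranging over a compact convex set. Then the infimum over the first variable and the supremum over the second may be interchanged. By Step (a), this applies to the bracket in (2.3). It therefore suffices to bound the infimum of that bracket over $g$, for fixed $P_0,P_1,P$.

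That infimum is $T(\rho_1)-T(\rho_0)+\sum_jm_j$, where
$$m_j=\inf_{f\in\mathscr F_j}\{E_P\psi_a(f)-\Lambda_j(f)\},\qquad\Lambda_j(f)=E_{P_1}f-E_{P_0}f .$$
We may assume that every $m_j$ is finite. Then
$$\Lambda_j(f)\le E_P\psi_a(f)-m_j\qquad(f\in\mathscr F_j). \tag{4.8}$$
Replacing $f$ by $sf$ and letting $s\to\pm\infty$ gives $|\Lambda_j(f)|\le E_P|f|$. So $\Lambda_j$ is well defined on $\mathscr F_j$, viewed as a subspace of the even $P$-integrable functions of $X_j$.

By the Hahn–Banach theorem for convex majorants, $\Lambda_j$ extends linearly to all such functions with (4.8) preserved. The extension again satisfies $|\Lambda_j(f)|\le E_P|f|$. It is therefore given by $E_P(\eta_jf)$ for an even function $\eta_j$ with $|\eta_j|\le1$, and (4.5) holds.

Taking $f=2a\eta_j$ in the extended inequality (4.8) gives $m_j\le-aE_P\eta_j^2$. By (4.6), the infimum is at most
$$C\omega\max(1,\sigma)-a\sigma^2 .$$
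Maximizing over $\sigma$ proves (4.7).

**Step (f).** *Proof of* (ii) *and* (iii). With the choices (3.1), inequality (4.7) gives $J\le Cq^\beta\omega$. By (2.4) and (2.5), the sum over $j$ in $\tilde T$ estimates $T(\rho)+\nu(\mathscr B)\mu^2$ with bias at most $2J$. Its centred terms are bounded by $4a=4q^{-\beta}\omega$, and their variances sum to at most $4aJ\le C\omega^2$. By (4.3), its $L^q$ error is at most $Cq^\beta\omega$.

The bias of $\tilde\mu$ is at most $1/b$. Its centred terms are bounded by $2b/N_0$, and their variances sum to at most $1/N_0$. Since $|\mu|\le1$, inequality (4.3) gives
$$\|\langle\tilde\mu\rangle_1^2-\mu^2\|_q\le2\|\tilde\mu-\mu\|_q\le Cq^\beta N_0^{-1/2}.$$

To absorb this term, consider a spatially constant field that equals a random sign with probability $\theta$ and zero otherwise. For $\theta=\frac12$ and $\theta=\frac12(1+N_0^{-1/2})$ the two laws have $H_j^2\le1/N_0$, so they form a comparison. Hence
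$$\omega\ge\tfrac12|\nu(\mathscr B)|\,N_0^{-1/2}, \tag{4.9}$$
and (ii) follows.

For (iii), note that by (2.5) removing the truncation of the $g_j$ adds at most $J$ to the mean absolute error. Furthermore, by (4.2),
$$E|\bar X^2-\mu^2|\le2\|\bar X-\mu\|_2\le CN_0^{-1/2}.$$
Another use of (4.9) completes the proof. $\square$

### Proof of Theorem 3.2

**Step (a).** *Construction of the sandwich.* Let $\mathscr C$ be the set of autocovariances with $\rho(0)\le1$ and $|\rho|_r\le1$. By (4.1), the members of $\mathscr C$ have modulus of continuity at most $C|s-t|^{\min(r,1)}$. The same is then true of $\omega(\cdot)$. By (4.9), $\omega(t)\ge cn^{-1/2}$.

Choose a net $\mathscr T\subset\mathscr B$ of mesh $n^{-1/\min(r,1)}$, with at most $Cn^{C}$ points. Put $q=\max\{2,\log(|\mathscr T|/\alpha)\}$, so that $q\le C\log(n/\alpha)$. For $s\in\mathscr T$, let $\tilde\rho(s)$ be the estimator of $\rho(s)$ given by Theorem 3.1(ii). Let $w(s)$ be $e$ times the bound stated there. By Markov's inequality, with probability at least $1-|\mathscr T|e^{-q}\ge1-\alpha$,
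$$|\tilde\rho(s)-\rho(s)|\le w(s)\qquad\text{for all }s\in\mathscr T. \tag{4.10}$$

Fix a sequence in $\mathscr C$ that is dense for the supremum norm on $\mathscr B$. Let $\hat\rho$ be its first member that is within $2w(s)$ of $\tilde\rho(s)$ at every $s\in\mathscr T$. If there is none, put $\hat\rho=0$. On the event (4.10) such a member exists, and $|\hat\rho-\rho|\le3w$ on $\mathscr T$. If $t\in\mathscr B$ and $s$ is the nearest point of $\mathscr T$, then
$$|\hat\rho(t)-\rho(t)|\le3w(s)+C/n\le Cq^\beta\omega(t).$$
This proves (i).

**Step (b).** *Two auxiliary facts.* Let $p\ge4$. Take a comparison, and put $\Delta=\rho_1-\rho_0$. By the Cauchy–Schwarz inequality, for $x,y\in S_j$,
$$|\Delta(x-y)|\le H_j\Big\{\int X(x)^2X(y)^2\big(p_{0j}^{1/2}+p_{1j}^{1/2}\big)^2\Big\}^{1/2}\le2H_j. \tag{4.11}$$

Next, fix a smooth autocovariance $K\ge0$, supported in the unit ball, with $K(0)=1$. Put $K_h=K(\cdot/h)$ and
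$$\Gamma^\pm_{t,h}(x)=2K_h(x)\pm\{K_h(x-t)+K_h(x+t)\}. \tag{4.12}$$
These are the autocovariances of $Z(x)\pm Z(x+t)$, where $Z$ has autocovariance $K_h$. They satisfy $|\Gamma^\pm_{t,h}|_r\le Ch^{-r}$.

**Step (c).** *Proof of* (ii). Let $h$ be small. Choose $M\asymp h^{-d}$ lags $s_k$ with $1/8\le|s_k|\le1/4$, such that the points $\pm s_k$ are more than $h$ apart. Put $L=\lceil h^{-2r-1}\rceil$. The design consists of $L$ pairs of sites at each lag $s_k$, with distinct pairs more than $2\sqrt d$ apart. Then $\log n\le C\log M$. At least $L$ windows contain the lag $s_k$, so (4.11) gives $\omega(s_k)\le2L^{-1/2}$.

Consider the centred Gaussian fields with autocovariances
$$\rho_k=\gamma K_{1/16}+\delta\,\Gamma^+_{s_k,h},\qquad\delta=\gamma\{\log M/(4L)\}^{1/2}.$$
Since $\delta=o(h^r)$, their laws lie in $\mathscr P$ when the constant $\gamma$ and $h$ are small. Also, $\rho_k(s_l)$ equals $\delta$ if $k=l$ and zero otherwise.

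Under each $\rho_k$ the observations have variance $\gamma+2\delta$. The Kullback–Leibler divergence of their law from that of independent normal variables with this variance is at most $L\delta^2/\gamma^2=\frac14\log M$. By Fano's inequality, if $h$ is small then every rule for identifying $k$ errs with probability at least $1/2$ for some $k$.

A sandwich with half-width less than $\delta/2$ at every $s_l$ identifies $k$ whenever it covers $\rho_k$. Therefore $2AL^{-1/2}\ge\delta/2$, which gives $A\ge c(\log n)^{1/2}$. $\square$

### Proof of Theorem 3.3

Given a comparison, put $\zeta_{ij}=(1-p_{1-i,j}/p_{ij})_+$, regarded as a function of $X_j$. Define
$$D_{ij}(x,y)=E_{P_{ij}}\{\zeta_{ij}X(x)X(y)\}.$$
Since $0\le\zeta_{ij}\le1$, we have $0\preceq D_{ij}\preceq\rho_i$. On $S_j\times S_j$, the kernel $\rho_i-D_{ij}$ is the second moment matrix of $\min(p_{0j},p_{1j})$, which does not depend on $i$. Finally,
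$$D_{ij}(x,x)^2\le E_{P_{ij}}\zeta_{ij}^2\le4H_j^2 .$$
Halving all the kernels therefore gives a feasible point. So $\omega$ is at most twice the supremum in the theorem.

Conversely, take a feasible point, and put $\pi_j=\frac12\sup_{i,x}D_{ij}(x,x)^2$. Let $Z_{ij}$ and $Z'_{ij}$ be centred Gaussian fields with covariance kernels $\rho_i-D_{ij}$ and $D_{ij}$. Let $I_j$ be an indicator with mean $\pi_j$, the three being independent. Consider the field
$$Z_{ij}+I_j\pi_j^{-1/2}Z'_{ij},$$
where the second term is omitted if $\pi_j=0$. It is symmetric, has autocovariance $\rho_i$, and has fourth moments at most $C$.

Given $I_j=0$, its law on $S_j$ does not depend on $i$. Hence $H_j^2\le2\pi_j$ and $\sum H_j^2\le1$. Multiplying these fields by a small constant yields a comparison. $\square$

### Proof of Theorem 3.4

**Step (a).** *Lower bound.* We use fields that are rarely nonzero, as in lower bounds for estimating a heavy-tailed mean (Devroye et al. 2016). Let $h<h_*(t)$, so that $h^{2r}N(t,h)<1$. With probability $\frac12h^{2r}$, let $X^\pm$ be centred Gaussian with autocovariance $\gamma h^{-r}\Gamma^\pm_{t,h}$; see (4.12). Otherwise let $X^\pm=0$.

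These fields are strictly stationary. Their fourth moments are at most $24\gamma^2$, and their autocovariances are $\frac12\gamma h^r\Gamma^\pm_{t,h}$. So their laws lie in $\mathscr Q$ if $\gamma$ is a small constant.

The two laws coincide on every window not counted by $N(t,h)$. On each of the other windows, $H_j^2\le h^{2r}$. They therefore form a comparison in both cases. Their autocovariances differ at $t$ by at least $\gamma h^r$. Letting $h\uparrow h_*(t)$ gives $\omega(t)\ge\gamma h_*(t)^r$.

**Step (b).** *Upper bound at one lag.* Since $\omega(t)\le2$, we may assume that $h_*(t)<h\le1$. Take a comparison. Among the $N(t,h)\ge h^{-2r}$ counted windows, at least one has $H_j\le h^r$. By (4.11), there is a lag $s$ with
$$|s-t|\le h,\qquad|\Delta(s)|\le2h^r. \tag{4.13}$$
Hence $|\Delta(t)|\le Ch^{\min(r,1)}$. Now let $h\downarrow h_*(t)$.

**Step (c).** *Upper bound at the worst lag.* Only $r>1$ remains. The argument is a sampling inequality of the kind studied by Wendland and Rieger (2005).

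Let $\bar h<h\le1$, and let $D$ be the ball $|x|\le\frac14+h$. Put $M=\sup_D|\Delta|$. By (4.13), every point of $D$ is within $2h$ of a point of $D$ at which $|\Delta|\le2h^r$. So (4.1) gives, for $0<u\le1$ and a constant $C_1$,
$$M\le2h^r+2h\sup_D|\nabla\Delta|\le2h^r+C_1hu^{-1}(M+u^r).$$
If $2C_1h\le1$, the choice $u=2C_1h$ gives $M\le Ch^r$. Otherwise the same bound follows from $M\le2$. Letting $h\downarrow\bar h$ completes the proof, the case $\bar h=1$ being trivial. $\square$

### Proof of Theorem 3.5

**Step (a).** *Proof of* (i) *and* (ii). The count $N(t,h)$ is nondecreasing in $h$. Hence $h_*(t)\to0$ if and only if $N(t,h)\to\infty$ for every $h>0$. Part (i) now follows from Theorems 3.1 and 3.4.

Those theorems also give $R(S)\asymp\bar h^{\,r}$. By the same monotonicity, the condition in (ii) is equivalent to $\bar h=O(\lambda^{-d/(2r)})$. This proves (ii).

**Step (b).** *Proof of* (iii). Put $\theta=n\lambda^{-d}$ and
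$$h_0=\max\{\lambda^{-d/(2r)},\,(\lambda^d/n^2)^{1/(2r+d)}\}.$$
Then $h_0\to0$ and $\lambda^d\min(1,\theta^2h_0^d)=h_0^{-2r}$. We must show that $\bar h/h_0$ is bounded away from zero and infinity in probability.

Fix $t$ with $|t|=1/4$. Counting windows, and counting pairs, gives
$$EN(t,h)\le C\lambda^d\min(1,\theta^2h^d)\qquad(h<1/4).$$
By Markov's inequality, $P\{h_*(t)<\varepsilon h_0\}\le C\varepsilon^{2r}$ for $0<\varepsilon<1$ and large $n$.

For the other direction, couple $S$ with two independent Poisson processes of intensity $\theta/3$ on $[0,\lambda]^d$, so that with probability tending to one $S$ contains both. Fix $t\in\mathscr B$. In each unit cube $j+[0,1)^d\subset[0,\lambda]^d$, divide the central cube of side $1/2$ into of order $h_0^{-d}$ equal subcubes $F$ of diameter at most $h_0/2$.

Consider the events that the first process meets $F$ and the second meets $F+t$. They are independent, and each has probability at least $c\min(1,\theta h_0^d)^2$. In each unit cube, at least one of them therefore occurs with probability at least $c\min(1,\theta^2h_0^d)$. The number of unit cubes in which one occurs is binomial, with mean at least $ch_0^{-2r}$. When the coupling succeeds, this number is a lower bound for $N(t,h_0/2)$.

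Apply Chernoff's inequality at the $O(h_0^{-d})$ points of an $(h_0/2)$-net of $\mathscr B$. With probability tending to one,
$$\min_{t\in\mathscr B}N(t,h_0)\ge ch_0^{-2r},$$
and then $\bar h\le Ch_0$.

**Step (c).** *Proof of* (iv). Let $n_j$ be the number of sites in $S_j$. The set of $t\in\mathscr B$ for which $S_j$ is counted by $N(t,h)$ has volume at most
$$C\min(1,n_j^2h^d)\le Cn_jh^{d/2}.$$
If $\bar h<h\le1$, it follows that
$$ch^{-2r}\le\int_{\mathscr B}N(t,h)\,dt\le Cnh^{d/2}.$$
Hence $\bar h\ge cn^{-2/(4r+d)}$, which is the first assertion. The second follows by substitution in (iii).

For a lattice of spacing $\delta$, some lag in $\mathscr B$ is at distance at least $\min(\delta/2,1/4)$ from every difference of sites. So $\bar h\ge\min(\delta/2,1/4)$. Moreover $N_0\le C(1+n\delta^d)$ and $\bar h^{2r}\ge1/N_0$. Therefore
$$\bar h^{\,r}\ge c\max\{\min(\delta,1)^r,\ (1+n\delta^d)^{-1/2}\}\ge c\,n^{-r/(2r+d)}.\qquad\square$$
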